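# THE LIMITING CONTAMINATION BIAS OF M- AND U-STATISTIC CRITERIA IN HIGH-DIMENSIONAL NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Many regression estimates minimize the average, over $k$-tuples of observations, of a kernel depending on carriers and residuals. We ask how well such a criterion can resist a fixed fraction $\varepsilon<1/2$ of contamination when the errors and the $p$ carriers are standard normal and $p\to\infty$. Let $b_R(\varepsilon)$ be the bias of the best least quantile estimate, which uses only the residuals; it is about $2.03\sqrt\varepsilon$ for small $\varepsilon$. For every kernel of polynomial growth and order $k=o(p^{1/5})$, contamination can make a fit at distance $b_R(\varepsilon)-o(1)$ from the true parameter score as well as the true parameter. This constant is exact. For rotation invariant kernels bounded by 1, of order up to $p^{1-\delta}$, the points that minimize the criterion to within any fixed negative power of $p$ have maximum bias at least $c\sqrt\varepsilon$. The bound improves to $b_R(\varepsilon)-o(1)$ if the kernel increases with the absolute residuals. These criteria therefore miss the global bound of He and Simpson, which is of order $\varepsilon$, whereas a criterion of order proportional to $p$ comes within a constant factor of it for small $\varepsilon$. In the normal location model, with small fixed $\varepsilon$, the corresponding minimax bias is $(p/k)^{1/4}$ up to a logarithmic factor.

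*Key words and phrases.* Bias minimax, contamination model, data depth, least quantile estimate, linear regression, M-estimate, moment matching, U-statistic.

## 1. Introduction

He and Simpson (1993), extending an argument of Huber (1964), gave a general lower bound for the bias that contamination can cause. Let $F_\theta$ be the distribution of $(X,Y)$ in the model

$$Y=X'\theta+U,\qquad X\sim N(0,I_p),\quad U\sim N(0,1)\ \text{independent}, \tag{1.1}$$

and let $\mathcal N_\varepsilon(\theta)$ consist of the distributions $(1-\varepsilon)F_\theta+\varepsilon G$. In this model their bound on the maximum bias is $\tan\{\pi\varepsilon/(2(1-\varepsilon))\}$. It is free of $p$ and of order $\varepsilon$. They also showed that the bias function of a locally linear estimate has slope at least of order $\sqrt p$ at $\varepsilon=0$.

The second result concerns infinitesimal contamination. It leaves open what a simple estimate can achieve when $\varepsilon$ is fixed and $p$ is large. The classical answers are confined to special classes. Martin, Yohai and Zamar (1989) found the bias minimax GM-estimate, whose bias grows with $p$, and the bias minimax S-estimate, whose bias is dimension free. The latter minimizes a quantile of the absolute residuals. Yohai and Zamar (1993) proved it minimax among residual admissible estimates, which judge a fit by the distribution of its absolute residuals. In model (1.1) its bias $b_R(\varepsilon)$ solves

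$$g(b):=d_{TV}\big(N(0,1),\,N(0,1+b^2)\big)=\frac{\varepsilon}{1-\varepsilon}, \tag{1.2}$$

so that $b_R(\varepsilon)\sim(2\pi e)^{1/4}\sqrt\varepsilon$ as $\varepsilon\downarrow0$. Croux, Rousseeuw and Hössjer (1994) studied the analogous estimates built from pairs of residuals.

Bias of order $\varepsilon$ is achieved by procedures of another kind. Projection estimates [Maronna and Yohai (1993)] and deepest regression [Rousseeuw and Hubert (1999), Gao (2020)] search over all directions. The almost linear time algorithm of Diakonikolas, Kane, Pensia and Pittas (2023) filters the data repeatedly. One might hope that a well chosen loss function, combining residuals with leverage or with inner products between carriers, could do as well, or could at least improve on $b_R$.

This paper shows that in high dimensions it cannot, in several precise senses. We allow an arbitrary loss depending on the carriers and residuals of $k$ observations at a time. For any such loss of polynomial growth with $k=o(p^{1/5})$, and any $b<b_R(\varepsilon)$, some contamination makes a fit at distance $b$ score at least as well as the true parameter. No smoothness, convexity, monotonicity or rotation invariance is assumed. For bounded rotation invariant losses with $k\le p^{1-\delta}$ we bound the bias of the minimizers themselves, allowing a polynomially small tolerance in the minimization. Among the monotone losses of this type the least quantile estimate remains asymptotically bias minimax. Without monotonicity the order $\sqrt\varepsilon$ still cannot be improved. The picture changes once $k$ is proportional to $p$. We know of no earlier lower bound at fixed contamination for general criteria of order $k$.

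The proofs hide the contamination in a random direction and match moments along it. This device is due to Diakonikolas, Kane and Stewart (2017), and Diakonikolas, Kong and Stewart (2019) applied it conditionally on the response in regression. Those authors match the moments of a normal law in order to prove computational lower bounds. Here we match the views of a contaminated law from two different fits, and we do so with asymptotically no more contamination than is needed to match the residuals. A polarization argument then removes the approximation error altogether.

Section 2 states the lower bounds and Section 3 discusses their tightness. Section 4 treats multivariate location. Section 5 describes what remains open, and Section 6 contains the proofs.

## 2. Lower bounds for criteria of order $k$

**2.1. Criteria and their bias.** For an observation $w=(x,y)$ and a trial value $t\in\mathbb R^p$, write $w^t:=(x,y-x't)$. A *kernel of order $k$* is a measurable real function $\rho$ of $k$ observations that grows at most polynomially. We may take it to be symmetric. It may depend on $p$ and $\varepsilon$ in any way. It defines the regression equivariant criterion

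$$Q(F,t):=E_F\,\rho(W_1^t,\dots,W_k^t), \tag{2.1}$$

whose sample version is a U-statistic. When $\rho$ is unbounded we admit only contaminations with finite moments of all orders.

Order 1 gives the M- and GM-estimates defined by a loss. Order 2 includes the weighted rank criteria of Naranjo and Hettmansperger (1994) and the squared norm of any vector of estimating functions of $(x,r)$, where $r=y-x't$. Spectral criteria such as $\operatorname{tr}[\{E_F\,XX'\psi(Y-X't)\}^k]$ have order $k$.

For a tolerance $\tau\ge0$, define

$$b_\rho(\varepsilon,\tau):=\sup\Big\{\|t-\theta\|:\ F\in\mathcal N_\varepsilon(\theta),\ Q(F,t)\le\inf_sQ(F,s)+\tau\Big\},$$

$$\beta_\rho(\varepsilon,\tau):=\sup\big\{\|t-\theta\|:\ F\in\mathcal N_\varepsilon(\theta),\ Q(F,t)\le Q(F,\theta)+\tau\big\}.$$

Neither depends on $\theta$. The first is the maximum bias of the $\tau$-minimizers. We call the second the *comparison bias*. It is what can be guaranteed for a fit known to score about as well as the true parameter, and upper bounds for bias are usually derived from it. Since $b_\rho\le\beta_\rho$, a lower bound for $b_\rho$ is the stronger conclusion.

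**2.2. Arbitrary kernels.**

**THEOREM 2.1.** *In model (1.1), let $0<\varepsilon<1/2$ and $0<b<b_R(\varepsilon)$.*

*(i) There is a constant $K=K(\varepsilon,b)$ such that, if $p\ge Kk^5$, every kernel of order $k$ has $\beta_\rho(\varepsilon,0)\ge b$.*

*(ii) Fix $\delta\in(0,1)$ and $M>0$. For all sufficiently large $p$, every kernel of order $k\le p^{1-\delta}$ with $|\rho|\le1$ has $\beta_\rho(\varepsilon,p^{-M})\ge b$.*

**REMARK 2.1 (Residuals and the variation gauge).** The He–Simpson bound is half the distance at which two *joint* laws of $(X,Y)$ are $\varepsilon/(1-\varepsilon)$ apart in variation. The number $b_R$ is the distance at which the *residual* laws are that far apart. Thus the carriers contribute nothing to the limiting comparison bias.

**REMARK 2.2 (Weak signals).** The carriers do hold information about $t-\theta$ at order 2 and above. Its effect on a bounded kernel is typically a negative power of $p$, and a criterion can be designed to respond to that effect alone. Convergence to the residual experiment is therefore not enough for a lower bound. Part (ii) rules out every polynomially small effect, and part (i) rules out effects of any size.

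**2.3. Minimizers of invariant criteria.** Call $\rho$ *invariant* if it is unchanged when the same orthogonal matrix is applied to all $k$ carriers. Call it *monotone* if it depends on the residuals only through their absolute values and is nondecreasing in each of these.

**THEOREM 2.2.** *In model (1.1), fix $0<\varepsilon<1/2$, $0<b<b_R(\varepsilon)$, $\delta\in(0,1)$ and $M>0$. For all sufficiently large $p$ there are $F\in\mathcal N_\varepsilon(0)$ and $t^*$ with $\|t^*\|>b$ such that*

$$Q(F,t^*)\le\inf_{\|t\|\le b}Q(F,t)+p^{-M} \tag{2.2}$$

*for every monotone invariant kernel of order $k\le p^{1-\delta}$ with $|\rho|\le1$. Consequently $b_\rho(\varepsilon,p^{-M})\ge b$ for all these kernels.*

One distribution defeats all the kernels at once. The conclusion therefore persists when the kernel involves a scale or a tuning constant computed from $F$.

**THEOREM 2.3.** *There is an absolute constant $c>0$ with the following property. In model (1.1), fix $0<\varepsilon<1/2$, $\delta\in(0,1)$ and $M>0$. For all sufficiently large $p$, every invariant kernel of order $k\le p^{1-\delta}$ with $|\rho|\le1$ has*

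$$b_\rho(\varepsilon,p^{-M})\ge c\sqrt\varepsilon .$$

**REMARK 2.3 (The tolerance).** The usual consistency argument for a minimizer requires the minimum to be separated by more than the sampling error of the criterion. Theorems 2.2 and 2.3 say that a criterion in these classes with smaller bias would have a separation below every power of $1/p$ somewhere in the neighborhood.

## 3. Tightness of the bounds

**3.1. A criterion of order 1.** The next statement is essentially the calculation of Martin, Yohai and Zamar (1989).

**PROPOSITION 3.1.** *Let $r_0>0$ be the point where the densities of $N(0,1)$ and $N(0,1+b_R^2(\varepsilon))$ cross, and let $\rho(x,r)=1\{|r|>r_0\}$. Then $\lim_{\tau\downarrow0}\sup_p\beta_\rho(\varepsilon,\tau)\le b_R(\varepsilon)$.*

This kernel is bounded, monotone and invariant, and it can be regarded as a kernel of any order. Combining it with Theorems 2.1 and 2.2 gives exact limits.

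**COROLLARY 3.1.** *In model (1.1), fix $0<\varepsilon<1/2$ and let $p\to\infty$.*

*(i) If $k=o(p^{1/5})$, then $\inf_\rho\beta_\rho(\varepsilon,0)\to b_R(\varepsilon)$, the infimum being over all kernels of order $k$.*

*(ii) If $k\le p^{1-\delta}$ with $\delta>0$ fixed, then $\inf_\rho b_\rho(\varepsilon,p^{-M})\to b_R(\varepsilon)$ for each $M>0$, the infimum being over monotone invariant kernels of order $k$ with $|\rho|\le1$.*

Table 1 compares this limit with the global bound.

**TABLE 1.** *The global lower bound and the limit in Corollary 3.1*

| $\varepsilon$ | He–Simpson bound | $b_R(\varepsilon)$ |
|---|---|---|
| 0.01 | 0.016 | 0.21 |
| 0.05 | 0.083 | 0.49 |
| 0.10 | 0.176 | 0.77 |
| 0.20 | 0.414 | 1.37 |

**3.2. A criterion of order proportional to $p$.** A version of regression depth, computed on subsamples of size $k$, is itself a bounded invariant kernel.

**PROPOSITION 3.2.** *Let $\rho=\sup_u|k^{-1}\sum_{i\le k}\operatorname{sign}(r_i)\operatorname{sign}(u'x_i)|$. For an absolute constant $C$,*

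$$\arctan\beta_\rho(\varepsilon,\tau)\le\frac{\pi\,\big(2\varepsilon+\tau+C\sqrt{p/k}\big)}{2(1-\varepsilon)}.$$

For small $\varepsilon$ and $\tau\le\varepsilon$, taking $k\ge p/\varepsilon^2$ gives bias $O(\varepsilon)$. Hence the condition $k\le p^{1-\delta}$ in Theorems 2.1(ii) and 2.3 cannot be relaxed to $k=O(p)$.

## 4. Multivariate location

Now let $F_\theta=N(\theta,I_p)$ and $Q(F,t)=E_F\,\rho(X_1-t,\dots,X_k-t)$, and define $b_\rho$ as before. Up to sign these criteria include the equivariant depth functions of type A in Zuo and Serfling (2000). The lens depth of Liu and Modarres (2011) has order 2, and simplicial depth has order $p+1$. In this model low order criteria do not even have dimension-free bias.

**THEOREM 4.1.** *Let $k\le p$ and $0<\tau\le1/2$.*

*(i) For $0<\varepsilon<1/2$, every rotation invariant kernel of order $k$ with $|\rho|\le1$ has*

$$b_\rho(\varepsilon,\tau)\ge\frac{c\,\varepsilon\,(p/k)^{1/4}}{\log^{5/4}(2k/\tau)},$$

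*where $c>0$ is an absolute constant.*

*(ii) For $\varepsilon\le1/40$, some such kernel has $b_\rho(\varepsilon,\tau)\le14(p/k)^{1/4}$.*

Thus, at fixed $\varepsilon$, an invariant depth of this type whose maximum is separated by a negative power of $p$ must have order $p$, up to logarithms, if its deepest point is to have dimension-free bias. The kernel in (ii) is a subset test, similar in spirit to the robust mean tests of Canonne, Hopkins, Li, Liu and Narayanan (2023).

## 5. Further remarks

The conflict that He and Simpson found between bias minimaxity and local linearity has a counterpart at every fixed level of contamination, and it extends to criteria of high polynomial degree. The obstruction lies in the form of the criterion, since fast algorithms with bias of order $\varepsilon$ exist.

Three restrictions should be kept in mind. Our bounds for the minimizers require a positive tolerance; with zero tolerance we have bounded only the comparison bias. We do not know whether the exponent $1/5$ in Theorem 2.1(i) can be raised towards 1. Finally, we have not found the best constant in Theorem 2.3, and it need not agree with the one given by $b_R$.

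## 6. Proofs

We write $\|\mu\|$ for the total mass of $|\mu|$, and $\mu^+,\mu^-$ for the Jordan parts of a signed measure. The constants $c,C$ may change from line to line.

Let $\mu$ be a finite signed measure on pairs $(z,y)$, where $z$ is real and $y$ is a Euclidean *mark*. For a unit vector $v$, let $\mu_v$ be the corresponding measure on $(x,y)$, where $x=zv+(I-vv')Z$ and $Z\sim N(0,I_p)$ is independent. Call $\mu$ *$\ell$-null* if $\int z^jf(y)\,d\mu=0$ for $0\le j\le\ell$ and all bounded measurable $f$.

We use the following fact [Davidson and Szarek (2001)]. The singular values of an $n\times k$ standard normal matrix, $k\le n$, lie within $\sqrt k+u$ of $\sqrt n$, except with probability $e^{-u^2/2}$ on each side.

**LEMMA 6.1.** *There are absolute constants $c,C>0$ for which the following holds. Let $0<\lambda\le1/2$, $L\ge1$ and $kL^4\le c\lambda p$. Let $\mathcal E$ be a subspace of dimension at most $k$, and let $v_0\in\mathcal E$ satisfy $\|v_0\|^2\le\lambda/(16L^2)$. Let $v$ be uniform on the unit vectors whose projection on $\mathcal E$ is $v_0$. If $\mu_1,\dots,\mu_j$, $j\le k$, are carried by $\{|z|\le L\}$ and one of them is $\ell$-null, then*

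$$\big\|E(\mu_{1,v}\times\cdots\times\mu_{j,v})\big\|\le C\big\{\lambda^{\ell/2}+e^{-c\lambda^2p/L^4}\big\}\prod_i\|\mu_i\|.$$

**PROOF.** By disintegration we may drop the marks, take $\mu_1,\dots,\mu_{j-1}$ to be unit masses at $z_1,\dots,z_{j-1}$, and take $\mu_j=A$ with $\|A\|=1$ and vanishing moments of orders $0,\dots,\ell$.

Draw $v$ and then $x_1,\dots,x_{j-1}$. Let $m$ be the projection of $v$ on $\mathcal E'=\mathcal E+\operatorname{span}(x_1,\dots,x_{j-1})$. It is determined by the $x_i$, because $v'x_i=z_i$. By rotation invariance, $v$ is conditionally uniform on the unit vectors with projection $m$ on $\mathcal E'$. We must bound the expectation of $\|E(A_v\mid x_1,\dots,x_{j-1})\|$.

*The projection $m$ is short.* Let $u$ be the unit vector along $v-v_0$. The projection of $x_i$ on $\mathcal E^\perp$ is $\zeta_iu+g_i$. Here the $g_i$ are independent standard normal vectors orthogonal to $\mathcal E$ and $u$, and $\zeta_i$ is normal with absolute mean at most $L$ and variance at most 1.

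The Gram matrix $\Gamma$ of these projections dominates that of the $g_i$, so $\Gamma\succeq(p/4)I$ except with probability $e^{-cp}$. Also $\|\zeta\|^2$ is stochastically at most $2kL^2+2\chi_k^2$. This is below $\lambda p/(64L^2)$ except with probability $e^{-c\lambda p/L^2}$. Put $\kappa=1/(4L^2)$. Outside the two exceptional events,

$$\|m\|^2\le\|v_0\|^2+\zeta'\Gamma^{-1}\zeta\le\lambda\kappa/2. \tag{6.1}$$

On the exceptional events we use the bound 1. From now on we condition on values of the $x_i$ satisfying (6.1).

*Mehler's kernel.* With $h_i$ the orthonormal Hermite polynomials,

$$M_q(z,z')=\sum_iq^ih_i(z)h_i(z')=\frac1{\sqrt{1-q^2}}\exp\Big\{\frac{2qzz'-q^2(z^2+z'^2)}{2(1-q^2)}\Big\}.$$

The analytic function $\Psi(q)=\iint M_q\,dA\,dA$ has a zero of order at least $\ell+1$ at the origin, and $|\Psi|\le2$ on the complex disc $|q|\le\kappa$. For real $q$ the exponent above is at most $|q|L^2$. Schwarz's lemma therefore gives, for $-1<q<1$,

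$$|\Psi(q)|\le\bar\Psi(q):=2\lambda^{\ell+1}+(1-q^2)^{-1/2}e^{|q|L^2}1\{|q|>\lambda\kappa\}.$$

Smooth $A_v$ by the map $x\mapsto sx+\sqrt{1-s^2}\,Z$, with $0<s<1$ and a new independent $Z$. The smoothed measures for two directions $v,\tilde v$ have densities with respect to $N(0,I_p)$ whose inner product is $\Psi(s^2v'\tilde v)$. Apply the Cauchy–Schwarz inequality, note that $\bar\Psi$ increases with $|q|$, and let $s\uparrow1$. Since the variation norm is weakly lower semicontinuous,

$$\|EA_v\|^2\le E\,\bar\Psi(v'\tilde v),$$

where $\tilde v$ is a conditionally independent copy of $v$.

*The overlap.* We have $q=v'\tilde v=\|m\|^2+(1-\|m\|^2)q_0$, where $q_0$ has density at most $\sqrt n(1-s^2)^{(n-3)/2}$ and $n=p-\dim\mathcal E'\ge p/2+4$. If $|q|>\lambda\kappa$, then (6.1) gives $|q_0|>\lambda\kappa/2$ and $|q|\le2|q_0|$. Moreover $1-q^2\ge(1-q_0^2)/4$. The second term of $\bar\Psi$ thus has expectation at most

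$$4\sqrt p\int_{\lambda\kappa/2}^1e^{2sL^2-ps^2/4}\,ds\le4\sqrt p\int_{\lambda\kappa/2}^\infty e^{-ps^2/8}\,ds\le Ce^{-c\lambda^2p/L^4}.$$

The first inequality uses $128L^4\le\lambda p$. □

**LEMMA 6.2.** *Given $\delta\in(0,1)$ and $M>0$, there are $\ell$ and $C$ such that the following holds for large $p$. Let $k\le2p^{1-\delta}$ and let $v$ be uniform on the sphere. Let $\mu_1,\dots,\mu_{k-1}$ be probability measures and let $A$ be $\ell$-null. If $1+|z|^\ell$ has integral at most $B$ under $|A|$ and under each $\mu_i$, then*

$$\|E(A_v\times\mu_{1,v}\times\cdots\times\mu_{k-1,v})\|\le CB^2p^{-M-2}.$$

**PROOF.** Take $L=1/\lambda=p^{\delta/10}$ and $\ell\ge20(M+3)/\delta$. Restricting $\mu_i$ to $\{|z|\le L\}$ changes it by at most $BL^{-\ell}$.

In $A$, replace each point mass at $|z|>L$ by the combination of masses at $\ell+1$ equally spaced nodes of $[-L,L]$ that has the same moments up to order $\ell$, keeping the mark. By Lagrange's formula this changes $A$ by at most $C_\ell BL^{-\ell}$, and the result is still $\ell$-null. Now apply Lemma 6.1 with $\mathcal E=\{0\}$. □

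M. Riesz's formula [Zygmund (1959), Chapter X, Section 3] states that there are constants $c_j,\phi_j$ with $\sum|c_j|=\ell$ such that $T'(\phi)=\sum_{j=1}^{2\ell}c_jT(\phi+\phi_j)$ for every trigonometric polynomial $T$ of degree at most $\ell$. Apply it to $T(\phi)=f(R\sin\phi)$ and integrate from 0 to $\arcsin(a/R)$. For $|a|\le R$ this yields a signed measure $\nu_a$ on $[-R,R]$, measurable in $a$, such that

$$\|\nu_a\|\le2\ell|a|/R,\qquad\int f\,d\nu_a=f(a)-f(0) \tag{6.2}$$

for all polynomials $f$ of degree at most $\ell$.

**LEMMA 6.3.** *Let $0<b<b_R(\varepsilon)$, let $P=N(0,I_2)$ and let $S(z,y)=(-z,y-bz)$. There are $\eta\in(0,1/4]$ and $K_1\ge1$, depending only on $\varepsilon$ and $b$, such that for each $\ell\ge1$ some measure $\mu\ge P$ has the following properties, with $L=K_1\ell$:*

*(a) $\|\mu\|\le(1-\varepsilon)^{-1}-\eta$, and $\mu\le P+S(P)$ outside $[-L,L]^2$;*

*(b) $A=\mu-S(\mu)$ is $\ell$-null, is carried by $[-L,L]^2$ and has zero $z$-marginal.*

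**PROOF.** Use the coordinates $r_1=y$ and $r_2=y-bz$, which $S$ interchanges. The marginals of $P$ are $N(0,1)$ and $N(0,1+b^2)$. Put $4\eta=\varepsilon/(1-\varepsilon)-g(b)$. Write $P=P'+P''$, where $P'$ is the restriction to a square $[-N,N]^2$ and $\|P''\|\le\eta$.

*Matching the residuals.* Let $\pi_1,\pi_2$ be the marginals of $P'$. Then $\alpha:=\|(\pi_1-\pi_2)^+\|\le g(b)+\eta$. Put

$$G_1=\alpha^{-1}(\pi_2-\pi_1)^+\times(\pi_1-\pi_2)^+,\qquad\mu_0=P+S(P'')+G_1,$$

with $G_1=0$ if $\alpha=0$. The two marginals of $P'+G_1$ agree. Hence

$$A_0:=\mu_0-S(\mu_0)=(P'+G_1)-S(P'+G_1)$$

is carried by the square, has both marginals zero, and satisfies $\|A_0\|\le4$.

*Matching the moments.* Define

$$A=\int(\delta_{r_1}-\delta_0-\nu_{r_1})\times(\delta_{r_2}-\delta_0-\nu_{r_2})\,dA_0(r_1,r_2).$$

By (6.2), $A$ annihilates $f(r_1)r_2^j$ for all bounded $f$ and all $j\le\ell$. As $z=(r_1-r_2)/b$, it is $\ell$-null.

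On expanding the product, every term containing $\delta_0$ vanishes, because the marginals of $A_0$ do. Therefore $\|A-A_0\|\le4(2\kappa+\kappa^2)$ with $\kappa=2\ell N/R$. This is at most $\eta$ if $R$ is a large enough multiple of $\ell$.

The measure $A-A_0$ changes sign under $S$, so it equals $G_2-S(G_2)$ with $G_2=(A-A_0)^+$. Then $\mu=\mu_0+G_2$ satisfies $\mu-S(\mu)=A$, and

$$\|\mu\|\le1+g(b)+3\eta=(1-\varepsilon)^{-1}-\eta.$$

Finally, average $\mu$ with its image under $(z,y)\mapsto(-z,-y)$. This preserves the properties above and makes the $z$-marginal of $\mu$ symmetric, so that of $\mu-S(\mu)$ vanishes. □

**PROOF OF THEOREM 2.1.** Take $\mu$, $A$ and $L$ from Lemma 6.3, and write $\tilde\mu=S(\mu)$. For a finite measure $\nu$ put $q(\nu)=\int\rho\,d\nu^k$, and let $\nu^t$ be the image of $\nu$ under $w\mapsto w^t$. Then

$$\mu_v\ge F_0,\qquad(\mu_v)^{bv}=\tilde\mu_{-v}. \tag{6.3}$$

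*Part (ii).* Choose $\ell$ by Lemma 6.2 and normalize $\mu$ to a probability measure, so that $\mu_v\in\mathcal N_\varepsilon(0)$. For $v$ uniform on the sphere, (6.3) gives

$$E\{Q(\mu_v,bv)-Q(\mu_v,0)\}=E\{q(\tilde\mu_v)-q(\mu_v)\}.$$

Replace one factor at a time and apply Lemma 6.2. The right side is $O(kp^{-M-2})$, so some $v$ has $Q(\mu_v,bv)\le Q(\mu_v,0)+p^{-M}$.

*Part (i).* Suppose that $\beta_\rho(\varepsilon,0)<b$. Since $q$ is homogeneous,

$$q(\nu^t)>q(\nu)\quad\text{if }\|t\|=b,\ \ \nu\ge F_0,\ \ \|\nu\|\le(1-\varepsilon)^{-1}, \tag{6.4}$$

for every $\nu$ with finite moments. We shall deduce that $\rho(w^t)$ does not depend on $t$, which contradicts (6.4). In this proof $C$ depends only on $\varepsilon$ and $b$, and we assume that $kL^4$ is a sufficiently small multiple of $p$.

*Step 1: a seminorm.* Let $\omega(x,y)=\exp[\sigma\{\|x\|+|y|/(1+\|x\|)\}]$. Choose $\sigma>0$ so small that $e^{\sigma b}\le2$ and that $\omega^4$ has integral at most 3 under $\mu_v$ and $\tilde\mu_v$. These integrals do not depend on $v$. For a $k$-tuple $w$ put $\Omega(w)=\prod_i\omega(w_i)$, and define

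$$V=\sup\big\{|\rho(w^t)-\rho(w)|/\Omega(w):\ w\text{ arbitrary},\ \|t\|\le b/(6L)\big\}.$$

The weight $\omega$ grows faster than any polynomial, so $V<\infty$.

Suppose that $|y_1|\le L$ and that $x_1$ is at distance $d>0$ from the span of $x_2,\dots,x_k$. Let $w^\circ$ be $w$ with $y_1$ replaced by 0. Then $w^\circ=w^s$ for a vector $s$ of length at most $L/d$. Dividing $s$ into steps of length at most $b/(6L)$ gives

$$|\rho(w)-\rho(w^\circ)|\le CL^2V(1+d^{-1})\,\Omega(w). \tag{6.5}$$

*Step 2: planting a tuple.* Fix a $k$-tuple $w$ and a vector $t$ with $\|t\|\le b/(6L)$. Let $\mathcal E$ be the span of the carriers of $w$, and let $v_0$ be the projection of $t/b$ on $\mathcal E$. Draw $v$ as in Lemma 6.1, whose condition on $v_0$ holds with $\lambda=1/2$. Then $w^{bv}=w^t$ for every $v$.

Put $H=\sum_ih_i\delta_{w_i}$, where $0\le h_i\le\eta/(k\,\omega(w_i))$. Apply (6.4) to $\mu_v+H$ with the shift $bv$, and to $\mu_{-v}+H^t$ with the shift $-bv$. By (6.3),

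$$f(h):=E\{q(\tilde\mu_{-v}+H^t)-q(\mu_v+H)\}>0,\qquad E\{q(\tilde\mu_v+H)-q(\mu_{-v}+H^t)\}>0.$$

Adding the second quantity to the first, we obtain

$$0<f(h)\le E\{q(\tilde\mu_v+H)-q(\mu_v+H)\}+E\{q(\tilde\mu_{-v}+H^t)-q(\mu_{-v}+H^t)\}. \tag{6.6}$$

*Step 3: the right side of (6.6) is small.* Its first term expands into at most $k2^{k-1}$ terms of the form

$$-E\int\rho\,d(A_v\times\nu_2\times\cdots\times\nu_k),\qquad\nu_i\in\{\mu_v,\tilde\mu_v,H\}.$$

The $x$-marginal of $A_v$ is zero. We may therefore replace the integrand $\rho(\cdot)$ by $\rho(\cdot)-\rho(\cdot^\circ)$ and use (6.5).

Fix the arguments that are integrated against $H$. Let $\mathcal M$ be the expected product of the remaining factors, and let $\bar{\mathcal M}\ge|\mathcal M|$ be the same measure with $|A|$ in place of $A$. The measures $\mu$ and $\tilde\mu$ give mass at most $4e^{-L^2/2}$ to $\{|z|>L\}$, so Lemma 6.1 yields

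$$\|\mathcal M\|\le C^k\gamma,\qquad\gamma:=2^{-\ell/2}+e^{-cp/L^4}.$$

Under $\bar{\mathcal M}$, given $v$ and the other arguments, $d$ is stochastically at least $\chi_{p-k}$, and $E\chi_{p-k}^{-4}\le1$. Let $\Omega'$ be the product of the weights of the remaining arguments. Two applications of the Cauchy–Schwarz inequality give

$$\int(1+d^{-1})\Omega'\,d|\mathcal M|\le\|\mathcal M\|^{1/2}\Big\{\int(1+d^{-1})^4d\bar{\mathcal M}\int\Omega'^4d\bar{\mathcal M}\Big\}^{1/4}\le C^k\gamma^{1/2}.$$

Moreover $\int\omega\,dH\le1$ and $\int\omega\,dH^t\le1$. The second term of (6.6) is treated in the same way, with $-v_0$ in place of $v_0$. Hence

$$0<f(h)\le C^kL^2\gamma^{1/2}V. \tag{6.7}$$

*Step 4: polarization.* The function $f$ is a polynomial in $h$ of degree at most $k$. Its coefficient of $h_1\cdots h_k$ is $k!\{\rho(w^t)-\rho(w)\}$. The alternating sum of $f$ over the $2^k$ corners of the box of permitted $h$ isolates this monomial, so

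$$k!\,(\eta/k)^k\,|\rho(w^t)-\rho(w)|/\Omega(w)\le2^k\max_hf(h).$$

Use (6.7) and $k!\ge(k/e)^k$, and take the supremum over $w$ and $t$. The result is

$$V\le C^kL^2\gamma^{1/2}V.$$

Choose $\ell=K_2k$ with $K_2$ large, and then $p\ge Kk^5$ with $K$ large. The condition on $kL^4$ holds, and $C^kL^2\gamma^{1/2}<1$ for every $k\ge1$. Thus $V=0$. It follows that $\rho(w^t)=\rho(w)$ for all $w$ and $t$, contrary to (6.4). □

The next two proofs use a common reduction. Let $\rho$ be invariant, and let $F=\mu_{e_1}$ for a probability measure $\mu$ on $(z,y)$. In computing $Q(F,t)$ we may rotate $t$ to the form $t_1e_1+t_2e_2$. Let $\Lambda^t$ be the law of

$$(z,\ \xi,\ y-t_1z-t_2\xi),\qquad\xi\sim N(0,1)\text{ independent of }(z,y).$$

Regard $\xi$ as the second coordinate of the carrier, treat the last two entries as the mark, and form $\Lambda^t_v$ in the $(p-1)$-dimensional space $e_2^\perp$. By invariance,

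$$Q(F,t)=E\int\rho\,d(\Lambda^t_v)^k,\qquad v\text{ uniform on the unit sphere of }e_2^\perp. \tag{6.8}$$

**PROOF OF THEOREM 2.2.** *The contamination.* Choose $b_1\in(b,b_R(\varepsilon))$. Put $t^*=b_1e_1$, $2\eta=\varepsilon/(1-\varepsilon)-g(b_1)$ and $N=\log p$. Take $\ell$ from Lemma 6.2. Let $z^*=K_1N$, $R=K_2z^*$ and $R_i=R(1+i/\ell)$ for $0\le i\le\ell$, where $K_1,K_2\ge1$ are large constants. Let $F=\mu_{e_1}$, with

$$\frac{\mu}{1-\varepsilon}=P+\{g(b_1)+\eta\}\,\delta_{(z^*,\,b_1z^*)}+\frac\eta{\ell+1}\sum_{i=0}^\ell\delta_{(R_i,\,b_1R_i)}. \tag{6.9}$$

Then $F\in\mathcal N_\varepsilon(0)$.

Fix $\|t\|\le b$, and let $s$ denote the absolute residual. Discard the event $|\xi|>N$ and, from $P$, the event $\max(|z|,|y|)>N$. The discarded mass is smaller than every power of $1/p$. The remaining points of $P$ have $s\le s_0:=(1+2b_1)N$ at both $t$ and $t^*$. An outlier at $(z,b_1z)$ has residual 0 at $t^*$ and $(b_1-t_1)z-t_2\xi$ at $t$. The latter increases with $z$, and for large $K_1$ its value $s^*$ at $z^*$ is at least $s_0$.

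*A decomposition.* Condition on $\xi$. Let $W$ be the measure of $(z,s)$ at $t^*$ minus that at $t$, computed from the first two terms of (6.9). It is carried by $\{|z|\le z^*,\ s\le s^*\}$, has zero $z$-marginal, and satisfies $\|W\|\le4$.

We claim that $W\{s\le u\}\ge0$ for all $u$. For $u\ge s_0$ the contributions of $P$ cancel and the claim is clear. For $0\le u<s_0$, the inequality $\Pr(|U+a|\le u)\le\Pr(|U|\le u)$ gives

$$W\{s\le u\}\ge\Pr\{(1+b_1^2)^{1/2}|U|\le u\}-\Pr(|U|\le u)+g(b_1)+\eta-o(1)\ge0.$$

Let $l_i$ be the Lagrange polynomials for the nodes $R_i$, and put $c_i(z)=l_i(z)-l_i(0)$. For $|z|\le z^*$ we have $|c_i(z)|\le C_\ell/K_2$, which is at most $\eta/\{4(\ell+1)\}$ for large $K_2$. Form $W'$ from $W$ by replacing $\delta_z$ with $\delta_0+\sum_ic_i(z)\delta_{R_i}$ and keeping $s$. Then $W-W'$ is $\ell$-null.

Let $W''$ be the difference between $t^*$ and $t$ contributed by the last term of (6.9). Let $f(z,s)$ be bounded and nondecreasing in $s$. Then

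$$\int f\,d(W'+W'')\le\int f(0,s)\,dW+\sum_i\Big(4\max|c_i|-\frac\eta{\ell+1}\Big)\{f(R_i,s^*)-f(R_i,0)\}\le0,$$

where the first integral is nonpositive by the claim.

*Conclusion.* We have written $\Lambda^{t^*}-\Lambda^t$, with residuals replaced by their absolute values, as a sum of three measures. The first is $\ell$-null, the second integrates every such $f$ to a nonpositive number, and the third is smaller than every power of $1/p$.

In (6.8), replace $\Lambda^t$ by $\Lambda^{t^*}$ one factor at a time. The second measure contributes a nonpositive amount, because $\rho$ is monotone and the other factors are positive. Lemma 6.2, with $B=O(\log^\ell p)$, bounds the total contribution of the first by $o(p^{-M})$. All bounds are uniform in $t$ and $\rho$, which proves (2.2).

Finally, either $t^*$ is a $p^{-M}$-minimizer, or (2.2) shows that the infimum of $Q(F,\cdot)$ is strictly below its infimum on $\{\|t\|\le b\}$. In both cases some $p^{-M}$-minimizer lies outside that ball. □

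**LEMMA 6.4.** *In either model, let $\rho$ be bounded, $\tau>0$ and $F_\pm\in\mathcal N_\varepsilon(\pm ae_1)$. If $|Q(F_+,t)-Q(F_-,t)|\le\tau/4$ for all $\|t\|\le2a$, then $b_\rho(\varepsilon,\tau)\ge a$.*

**PROOF.** Suppose not, and let $t_\pm$ be $\tau/4$-minimizers for $F_\pm$. Then $\|t_\pm\|<2a$, so

$$Q(F_-,t_+)\le Q(F_+,t_+)+\tau/4\le Q(F_+,t_-)+\tau/2\le Q(F_-,t_-)+3\tau/4.$$

Thus $t_+$ is a $\tau$-minimizer for both distributions. It then lies at distance less than $a$ from both $ae_1$ and $-ae_1$, which is impossible. □

**PROOF OF THEOREM 2.3.** For $0<a\le1$, let $P_\pm$ be the law of $(z,\pm az+U)$, with $z$ standard normal. The Fourier transform of $P_+-P_-$ at $(a\zeta,\omega)$ is

$$-a^2\zeta\omega\int_{-1}^1\exp\{-\omega^2/2-a^2(\zeta^2+\omega^2-2u\zeta\omega)/2\}\,du. \tag{6.10}$$

Let $\chi$ be smooth and even, equal to 1 on $[-3,3]$ and to 0 outside $[-4,4]$. Let $D$ be the real signed measure whose transform at $(a\zeta,\omega)$ is (6.10) multiplied by $\chi(\zeta/\sqrt{1+\omega^2})$.

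The exponential in (6.10) is at most $e^{-\omega^2/2}$, and the cutoff restricts $\zeta$ to $|\zeta|\le4\sqrt{1+\omega^2}$. After division by $a^2$, these functions of $(\zeta,\omega)$ therefore form a bounded set in the Schwartz space, uniformly in $a\le1$. Rescaling $z$ does not change the variation norm. Hence $\|D\|\le C_0a^2$ for an absolute constant $C_0\ge1$, and $D$ has total mass zero.

Take $a=(2\varepsilon/C_0)^{1/2}$. The measures $P_++D^-$ and $P_-+D^+$ have a common mass of at most $1+\varepsilon$. Normalize them to $\mu_+$ and $\mu_-$. Then $F_\pm:=(\mu_\pm)_{e_1}$ lies in $\mathcal N_\varepsilon(\pm ae_1)$.

The difference $A=\mu_+-\mu_-$ is proportional to $P_+-P_--D$, and it has a Schwartz density that does not depend on $p$. For $|t_1|\le2a$ its transform vanishes in a neighborhood of the line $\{(-t_1\omega,\omega):\omega\in\mathbb R\}$. Differentiating in the first argument gives

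$$\int z^je^{i\omega(y-t_1z)}\,dA=0\qquad\text{for all }j\text{ and }\omega.$$

Thus, for $\|t\|\le2a$, the two laws $\Lambda^t$ in (6.8) differ by a measure that is $\ell$-null for every $\ell$. Replacing one factor at a time and using Lemma 6.2 gives $|Q(F_+,t)-Q(F_-,t)|=O(kp^{-M-2})$, uniformly in such $t$. Lemma 6.4 completes the proof. □

**PROOF OF PROPOSITION 3.1.** For $F\in\mathcal N_\varepsilon(0)$ we have $Q(F,t)-Q(F,0)\ge(1-\varepsilon)h(\|t\|)-\varepsilon$, where

$$h(s)=\Pr(|U|\le r_0)-\Pr\{(1+s^2)^{1/2}|U|\le r_0\}.$$

The function $h$ is continuous, strictly increasing and free of $p$. It equals $\varepsilon/(1-\varepsilon)$ at $b_R(\varepsilon)$. □

**PROOF OF PROPOSITION 3.2.** Let $F\in\mathcal N_\varepsilon(0)$. Taking $u=-t$ gives

$$Q(F,t)\ge(1-\varepsilon)(2/\pi)\arctan\|t\|-\varepsilon.$$

The functions $\operatorname{sign}(y)\operatorname{sign}(u'x)$ have mean zero under $F_0$ and form a VC class of dimension $O(p)$. The expected uniform deviation of their sample means from their means is at most $C\sqrt{p/k}$ [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. Hence $Q(F,0)\le\varepsilon+C\sqrt{p/k}$, and the result follows. □

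**PROOF OF THEOREM 4.1.** *Lower bound.* Put

$$\ell=\lceil C_1\log(2k/\tau)\rceil,\qquad R=c_1\{p/(k\ell)\}^{1/4},\qquad a=\varepsilon R/(2\ell),$$

with $C_1$ large and $c_1$ small. We show that $b_\rho(\varepsilon,\tau)\ge a$. If $R<\ell$, then $a<\varepsilon$, and this follows from the He–Simpson bound $\Phi^{-1}(1/(2(1-\varepsilon)))\ge\varepsilon$. So let $R\ge\ell$.

By (6.2), $\nu=\nu_a-\nu_{-a}$ has total mass zero and $\|\nu\|\le2\varepsilon$. Normalize $\delta_a+\nu^-$ and $\delta_{-a}+\nu^+$ to probability measures $\pi_+$ and $\pi_-$. Their moments agree up to order $\ell$, and

$$F_\pm:=\int N(ue_1,I_p)\,d\pi_\pm(u)\in\mathcal N_\varepsilon(\pm ae_1).$$

For $t=t_1e_1+t_2e_2$ with $\|t\|\le2a$, the analogue of (6.8) holds with $z=u+\xi_1-t_1$ and mark $\xi_2-t_2$, where $u\sim\pi_\pm$ and $\xi_1,\xi_2$ are standard normal. Discard the event $|\xi_1|>\ell$. The two laws are then carried by $\{|z|\le4R\}$, and their difference is $\ell$-null. Lemma 6.1 with $\lambda=1/2$ and $L=4R$ gives

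$$|Q(F_+,t)-Q(F_-,t)|\le Ck^2e^{-c\ell}\le\tau/4.$$

Now apply Lemma 6.4.

*Upper bound.* Let $\rho=0$ if some set of at least $3k/4$ of the arguments forms a matrix of operator norm at most $\sqrt p+4\sqrt k$, and let $\rho=1$ otherwise. Let $Z$ be the $p\times k$ standard normal matrix of errors before contamination. By Markov's inequality, at least $3k/4$ observations are uncontaminated with probability at least 0.9. Hence $Q(F,\theta)\le0.12$.

Let $\theta-t=su$ with $\|u\|=1$. Except with probability 0.04, we have $\|Z'u\|\le4\sqrt k$, and the smallest singular value of $(I-uu')Z$ is at least $\sqrt p-5\sqrt k$. Suppose in addition that $\rho=0$ at $t$ and that at least $3k/4$ observations are uncontaminated. Then some set $I$ of at least $k/2$ uncontaminated observations satisfies

$$(\sqrt p+4\sqrt k)^2\ge\frac1{|I|}\Big\|\sum_{i\in I}(Z_i+su)\Big\|^2\ge\big(s\sqrt{k/2}-4\sqrt k\big)_+^2+p-10\sqrt{pk}.$$

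Since $k\le p$, this forces $s\le14(p/k)^{1/4}$. For larger $s$ we therefore have $Q(F,t)\ge0.86>Q(F,\theta)+\tau$. □

## REFERENCES

CANONNE, C. L., HOPKINS, S. B., LI, J., LIU, A. and NARAYANAN, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

CROUX, C., ROUSSEEUW, P. J. and HÖSSJER, O. (1994). Generalized S-estimators. *J. Amer. Statist. Assoc.* **89** 1271–1281.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

DIAKONIKOLAS, I., KANE, D. M., PENSIA, A. and PITTAS, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547.

DIAKONIKOLAS, I., KANE, D. M. and STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*. arXiv:1611.03473.

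DIAKONIKOLAS, I., KONG, W. and STEWART, A. (2019). Efficient algorithms and lower bounds for robust linear regression. In *Proc. 30th ACM–SIAM Symposium on Discrete Algorithms*.

GAO, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* **26** 1139–1170.

HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

LIU, Z. and MODARRES, R. (2011). Lens data depth and median. *J. Nonparametr. Stat.* **23** 1063–1074.

MARONNA, R. A. and YOHAI, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21** 965–990.

MARTIN, R. D., YOHAI, V. J. and ZAMAR, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17** 1608–1630.

NARANJO, J. D. and HETTMANSPERGER, T. P. (1994). Bounded influence rank regression. *J. Roy. Statist. Soc. Ser. B* **56** 209–220.

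ROUSSEEUW, P. J. and HUBERT, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* **94** 388–402.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

YOHAI, V. J. and ZAMAR, R. H. (1993). A minimax-bias property of the least α-quantile estimates. *Ann. Statist.* **21** 1824–1842.

ZUO, Y. and SERFLING, R. (2000). General notions of statistical depth function. *Ann. Statist.* **28** 461–482.

ZYGMUND, A. (1959). *Trigonometric Series* **2**, 2nd ed. Cambridge Univ. Press.
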